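\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\sP}{\mathsf{P}}

\title{Controlled stickiness in the mean-field approach to crowd dynamics: the H\"older threshold $2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aurell and Djehiche describe pedestrians by a sticky reflected stochastic differential equation (SDE) of mean-field type with boundary diffusion. Their well-posedness theorem requires a constant stickiness, and they leave its control open. We let the stickiness be a functional of time and of the past trajectory, bounded between two positive constants and H\"older continuous of order $\alpha$ for the parabolic distance between stopped paths. In a bounded $C^2$ domain, with any bounded path-dependent controlled drift that is Lipschitz in the law for total variation, we prove weak existence and uniqueness when $\alpha>2/5$. The exponent is sharp: for every $\alpha<2/5$, uniqueness can fail in every such domain. The case $\alpha=2/5$ remains open. In $C^3$ domains we also treat coefficients without memory. There the stickiness may be measurable in time and position, and its bounded reciprocal may depend on the law, in a Lipschitz way for total variation. When the law enters smoothly through finitely many moments, we prove a maximum principle for feedback control of the stickiness.
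\end{abstract}

\section{Introduction}

How long a pedestrian stays at a wall is partly her own decision. It may depend on where she is, on what she has been through, and on the rest of the crowd. A model in which this time is governed by a fixed constant cannot express the decision. This paper determines how much freedom she can be given before the model ceases to specify her motion.

\subsection{Walls in models of pedestrian motion}

Force-based models keep pedestrians away from walls by a potential \cite{HM}. Mean-field models usually impose a Neumann-type condition, which amounts to instantaneous reflection \cite{LW}. Aurell and Djehiche \cite{AD} replaced this condition by sticky reflection and boundary diffusion, so that pedestrians can follow a wall for a positive amount of time. Their Theorem~1 gives a unique weak solution for a constant stickiness $\gamma$ and a controlled, path-dependent drift of mean-field type. The drift is introduced by a Girsanov transformation. They point out that such a transformation cannot alter the stickiness, and they propose its control as an extension. The stickiness is also uncontrolled in recent work on networks \cite{BBC}.

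\subsection{Sticky reflected stochastic differential equations}

Sticky Brownian motion is unique in law but is not a strong solution of its equation \cite{EP}. Diffusions with Wentzell boundary conditions and a continuous sojourn coefficient depending on the current position are treated in \cite[Sect.~IV.7]{IW} and \cite{Gr}. Grothaus and Vo{\ss}hall \cite{GV} construct sticky diffusions in $C^2$ domains by Dirichlet forms. Sojourn coefficients depending on the law go back to Graham and M\'etivier \cite{GM}, who use a contraction argument on the time change; see \cite{DEGS} for a related equation on the half-line.

We know of no earlier uniqueness theorem for a stickiness that is a general functional of the path. The closest result concerns SDEs without boundary. Kulik and Scheutzow \cite{KS} prove weak uniqueness when a nondegenerate path-dependent diffusion coefficient is H\"older continuous of order greater than $1/2$. They approximate an arbitrary solution by a process that solves a well-posed equation up to a drift of small entropy. We borrow this strategy of generalized couplings. The coupling that we use is different, and it works below the exponent $1/2$.

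\subsection{Synopsis}

Let $\D$ be a bounded domain with boundary $\Gamma$ and outward normal $n$. We study
\begin{equation}\label{eq:state}
dX_t=\big(a(X_t)-\theta_t1_\Gamma(X_t)n(X_t)+\sigma(X_t)\beta_t\big)dt+\sigma(X_t)dB_t,
\qquad X_t\in\bar\D,
\end{equation}
with $X_0=x_0$. The coefficients $a$ and $\sigma$, defined in Section~\ref{sec:prel}, produce Brownian motion in $\D$ and along $\Gamma$. We call $\theta$ the \emph{release rate}. The stickiness is $\gamma=1/(2\theta)$. The release rate used on the wall can be read from the trajectory, so different constant rates give mutually singular laws for $x_0\in\Gamma$.

The exponent $2/5$ has the following informal explanation. To compensate an error $\delta$ in the release rate, we rescale the parts of the excursions below height $h$ by a factor $1+O(\delta)$ and adjust the clock. This moves the path by about $\delta^{1/2}h$. It also creates a drift of entropy $\delta^2/h$, so we take $h$ slightly larger than $\delta^2$. The path then moves by about $\delta^{5/2}$, and the release rate changes by about $\delta^{5\alpha/2}$. This is smaller than $\delta$ precisely when $\alpha>2/5$. Conversely, we show that the zero set of the distance to the wall reveals a change $\delta$ of the rate even after the path is perturbed at a scale somewhat below $\delta^{5/2}$.

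\subsection{Paper contribution and outline}

The main contribution is the pair of Theorems~\ref{thm:main} and~\ref{thm:sharp}. Theorem~\ref{thm:main} extends \cite[Thm.~1]{AD}, for the same domains and drifts, to every path-dependent release rate that is bounded between positive constants and $\alpha$-H\"older with $\alpha>2/5$. Theorem~\ref{thm:sharp} shows that no smaller exponent suffices. In these two theorems the law enters through the drift only.

Theorem~\ref{thm:markov} is complementary. For a $C^3$ boundary and bounded coefficients without memory, the release rate may vanish, may be merely measurable in $(t,x)$, and may be Lipschitz in the law for total variation. Theorem~\ref{thm:smp} gives necessary conditions for its optimal feedback control when the law enters smoothly through moments.

Section~\ref{sec:prel} contains notation and two lemmas. Section~\ref{sec:path} treats path-dependent stickiness, and Section~\ref{sec:control} treats law-dependent stickiness and optimal control. Examples are given in Section~\ref{sec:ex}.

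\section{Preliminaries}\label{sec:prel}

Throughout, $d\ge2$, $T>0$, and $\D\subset\R^d$ is a bounded domain with $C^2$ boundary. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{The coordinate process and metrics}

Let $\Omega=C([0,T];\bar\D)$, with uniform norm $|\cdot|_T$, coordinate process $X$ and natural filtration $(\mathcal F_t)$. We write $\PP(t)$ for the law of $X_t$ under $\PP$. The total variation norm of a signed measure is $\|\cdot\|$, and $D_t(\PP,\QQ)$ is the total variation norm of $\PP-\QQ$ on $\mathcal F_t$. Pinsker's inequality bounds $D_t^2$ by twice the relative entropy. The parabolic distance between stopped paths is
\[
\dd\big((s,\omega),(t,\omega')\big)=|t-s|^{1/2}+|\omega_{\cdot\wedge s}-\omega'_{\cdot\wedge t}|_T .
\]
A $\dd$-continuous function is progressively measurable.

\subsection{Boundary diffusion}

Let $\pi=I-nn^*$, let $\kappa=\operatorname{div}_\Gamma n$, and put
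\[
\sigma=1_\D I+1_\Gamma\pi,\qquad a=-\tfrac12 1_\Gamma\kappa n .
\]
Then $\frac12\operatorname{tr}(\sigma\nabla^2f)+a\cdot\nabla f$ equals $\frac12\Delta f$ in $\D$ and $\frac12\Delta_\Gamma f$ on $\Gamma$.

\begin{definition}
Let $\theta\ge0$ and $\beta$ be bounded progressive functionals. A \emph{solution} of \eqref{eq:state} is a probability measure on $\Omega$ under which $X_0=x_0$ and
\[
M_t=X_t-x_0-\int_0^t\big(a(X_s)-\theta_s1_\Gamma(X_s) n(X_s)+\sigma(X_s)\beta_s\big)ds
\]
is a martingale with bracket $\int_0^t\sigma(X_s)ds$.
\end{definition}

Since $\sigma\sigma^*=\sigma$, these are exactly the laws of weak solutions. For a given $\theta$, Girsanov's theorem shows that
\begin{equation}\label{eq:girs}
\PP\longmapsto\mathcal E_T\Big(\int_0^\cdot\beta_s^*dM_s\Big)\PP
\end{equation}
is a bijection from the solutions with zero drift onto the solutions with drift $\beta$. Here $\mathcal E$ is the stochastic exponential. For $\beta=0$ and constant $\theta>0$, a solution exists from every $x_0\in\bar\D$ \cite[Thms.~3.9 and 3.17]{GV}.

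Fix a $C^2$ function $r$ on $\R^d$ that is positive in $\D$ and equals the signed distance to $\Gamma$ near $\Gamma$; see \cite[Lemma~14.16]{GT}. On $\Gamma$ we have $\nabla r=-n$ and $\Delta_\Gamma r=0$. Hence, if $\beta=0$, the process $R=r(X)$ satisfies, while it is small,
\begin{equation}\label{eq:R}
dR_t=\theta_t1_{\{R_t=0\}}dt+1_{\{R_t>0\}}(dW_t+k_tdt),
\end{equation}
where $W$ is a real Brownian motion and $k_t=\frac12\Delta r(X_t)$.

\subsection{Time spent near the wall}

\begin{lemma}\label{lem:layer}
Let $\tau\le T$ be a stopping time. Let $R\ge0$ be a continuous semimartingale that satisfies \eqref{eq:R} on $\{t\le\tau,\ R_t<2h\}$, where $h\le1$, $\theta\ge0$, and $\theta,k$ are bounded. Put
\[
A_t=\int_0^t1_{\{R_s=0\}}ds,\qquad O_t=\int_0^t1_{\{0<R_s<h\}}ds .
\]
Then $E[O_\tau]\le Ch$. If $k=0$ and $K\ge1$, then with probability at least $1-(1+T/h^2)e^{-K}$,
\begin{equation}\label{eq:layer}
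O_t-O_s\le C\big(Kh^2+h(A_t-A_s)\big)\qquad\text{for all }s\le t\le\tau .
\end{equation}
The constant depends only on $T$ and the bounds on $\theta$ and $k$.
\end{lemma}

\begin{proof}
Let $w(y)=h^2\big(1-(1-\frac{y}{2h})_+^3\big)$ and $N_t=-\frac12\int_0^tw''(R_s)1_{\{R_s>0\}}ds$. Then $0\le w\le h^2$, $0\le w'\le\frac32h$, and $dN\ge\frac38dO$. It\^o's formula gives
\[
N_t-N_s\le h^2+Ch(A_t-A_s)+Ch\int_s^t|k_u|du+\tilde M_t-\tilde M_s,
\]
where $\tilde M$ is a martingale with $d\langle\tilde M\rangle\le3h^2dN$. Taking expectations proves the first claim.

For fixed $s$, apply the maximal inequality to the stochastic exponential of $(\tilde M-\tilde M_s)/(3h^2)$. Outside an event of probability $e^{-K}$, it gives $\tilde M_t-\tilde M_s\le\frac12(N_t-N_s)+3Kh^2$ for all $t\in[s,\tau]$. A union bound proves \eqref{eq:layer} for all multiples $s$ of $h^2$. Moving any other $s$ to the next multiple changes $O_s$ by at most $h^2$.
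\end{proof}

\begin{lemma}\label{lem:limit}
Let $\PP_k$ solve \eqref{eq:state} with $\beta=0$, initial points $x_k\to x_0$, and uniformly bounded release rates $\theta^k\ge0$. Then $(\PP_k)$ is tight. Suppose that $\PP_k\to\PP$ weakly and that $\theta\ge0$ is bounded and progressive. Suppose also that for each $\eta>0$ there is a bounded $\dd$-continuous $\tilde\theta$ with
\[
\limsup_kE^{\PP_k}\int_0^T|\theta^k_t-\tilde\theta_t|dt\le\eta,\qquad
E^{\PP}\int_0^T|\theta_t-\tilde\theta_t|dt\le\eta .
\]
Then $\PP$ solves \eqref{eq:state} with $\beta=0$ and release rate $\theta$.
\end{lemma}

\begin{proof}
Tightness follows from the boundedness of the coefficients. Use the equivalent martingale problem for $f(X)$, $f\in C^2(\R^d)$, and extend $n$ and $\kappa$ continuously to $\bar\D$. After replacing the release rates by $\tilde\theta$, the only discontinuous factor in the compensator is $1_\Gamma$. Replace it by $(1-r/h)_+$.

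By Lemma~\ref{lem:layer}, the resulting error is $O(h)$ in $L^1(\PP_k)$, uniformly in $k$. The same holds under $\PP$, because $O_T$ is lower semicontinuous on $\Omega$. Pass to the limit in the martingale identities tested against bounded continuous functionals of the past, and then let $h,\eta\to0$.
\end{proof}

\section{Sticky reflected SDEs of mean-field type with path-dependent stickiness}\label{sec:path}

The pedestrian now has two controls. One is the release rate $\theta$ itself. The other is a progressive process $u$, with values in a Borel set $U\subset\R^m$, that acts on the drift.

\begin{assumption}\label{as:theta}
There are $\alpha>0$ and $0<\theta_-\le\theta_+<\infty$ such that $\theta:[0,T]\times\Omega\to[\theta_-,\theta_+]$ and
\[
|\theta(s,\omega)-\theta(t,\omega')|\le C\,\dd\big((s,\omega),(t,\omega')\big)^\alpha .
\]
\end{assumption}

\begin{assumption}\label{as:beta}
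The function $\beta:[0,T]\times\Omega\times\mathcal P(\bar\D)\times U\to\R^d$ is bounded. The process $\beta(t,X,\QQ(t),u_t)$ is progressive for all $\QQ\in\mathcal P(\Omega)$ and all progressive $u$. Moreover,
\[
|\beta(t,\omega,\mu,v)-\beta(t,\omega,\mu',v)|\le C\|\mu-\mu'\| .
\]
\end{assumption}

Assumption~\ref{as:beta} is Assumptions~1--3 of \cite{AD} restricted to $\bar\D$, where their linear growth condition becomes boundedness.

\subsection{A coupling in the half-space}

Let $\mathbb H=\R^{d-1}\times[0,\infty)$ and let $v:\mathbb H\to\R^{d-1}$ be Lipschitz with $|v|\le\frac12$. Put $\Sigma=(I-vv^*)^{1/2}$ and
\[
S(z,y)=\begin{pmatrix}\Sigma(z,y)&1_{\{y>0\}}v(z,y)\\0&1_{\{y>0\}}\end{pmatrix}.
\]
The local form of \eqref{eq:state} will be
\begin{equation}\label{eq:half}
d\xi_t=\theta(t,\xi)1_{\{R_t=0\}}e_d\,dt+S(\xi_t)dW_t,\qquad \xi=(Z,R)\in\mathbb H,
\end{equation}
with a deterministic initial point and a $d$-dimensional Brownian motion $W$. In this subsection $\theta$ satisfies Assumption~\ref{as:theta} on $\mathbb H$-valued paths, and $\theta(t,\cdot)=\theta(T,\cdot)$ for $t>T$.

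We use two classical results.
\begin{itemize}
\item For constant $\theta>0$, equation \eqref{eq:half} has a weak solution from every point, and it is unique in law. This is the case of \cite[Thm.~IV.7.2]{IW} with bounded Lipschitz interior and boundary coefficients, unit normal diffusivity, and sojourn coefficient $1/\theta$. As for any well-posed martingale problem, the law is measurable in the initial point and in the constant \cite[Ch.~6]{SV}.
\item The Az\'ema--Yor balayage formula \cite[Thm.~VI.4.2]{RY}. Let $V$ be a continuous semimartingale, let $g_t=\sup\{s<t:V_s=0\}$ with $\sup\emptyset=0$, and let $\Lambda$ be bounded and predictable. Then $\Lambda_{g_t}V_t=\Lambda_0V_0+\int_0^t\Lambda_{g_s}dV_s$.
\end{itemize}
The \emph{frozen equation} of mesh $\eta$ is \eqref{eq:half} with $\theta(t,\cdot)$ replaced by $\theta(j\eta,\cdot)$ on $(j\eta,(j+1)\eta]$. By the first result and successive conditioning, it has a unique law $\QQ_\eta$. It can also be solved onward from any stopped path.

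\begin{proposition}\label{prop:coupling}
Let $\alpha>2/5$. For small $\delta>0$ put
\[
K=(\log\delta)^2,\quad h=K\delta^2,\quad\eta=\delta h^2,\quad\varepsilon=K^2\delta^{1/2}h=K^3\delta^{5/2}.
\]
Let $\xi$ solve \eqref{eq:half} up to a stopping time $\tau\le T$. On an extension of the probability space there are processes $Y=Y^\delta$ such that, as $\delta\to0$,
\[
\sup_{t\le\tau}|Y_t-\xi_t|\to0\ \text{ in probability},\qquad D_T\big(\mathrm{Law}(Y),\QQ_\eta\big)\to0 .
\]
\end{proposition}

\begin{proof}
Constants do not depend on $\delta$. Note that $e^{-cK}$ tends to zero faster than any power of $\delta$. Write $\theta_t=\theta(t,\xi)$ and $g_t=\sup\{s<t:R_s=0\}$, and define $A$ and $O$ as in Lemma~\ref{lem:layer}.

\smallskip\noindent\emph{Step 1: construction.}
Let $\psi(y)=\frac h3\big(1-(1-y/h)_+^3\big)$. For $y>0$ we have
\[
0<\psi(y)\le y\wedge h,\qquad0\le\psi'(y)\le1_{\{y<h\}},\qquad|\psi''(y)|\le\tfrac2h1_{\{y<h\}},
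\]
and $\psi'(0)=1$. We construct a clock $\phi$ and a process $\hat\xi=(\hat Z,\hat R)$, and we define $Y$ by $Y_{\phi_t}=\hat\xi_t$. Start with $t_0=\phi_0=\Lambda_0=0$ and $\hat\xi_0=\xi_0$.

Suppose the construction has reached $t_j<\tau$, with $\phi_{t_j}=j\eta$. Put $c_j=\theta(j\eta,Y)$. Let $\rho_j$ be the point of $[\frac12,2]$ nearest to $1-(\phi_{t_j}-t_j)/h$. For $t>t_j$ define
\begin{align*}
\Lambda_t&=\rho_jc_j/\theta_t-1,\qquad\lambda_t=\Lambda_{g_t},\\
m_t&=1_{\{R_t>0\}}\big(1+\lambda_t\psi'(R_t)\big)+1_{\{R_t=0\}}\sqrt{\rho_j},\qquad d\phi_t=m_t^2dt,\\
\hat R_t&=R_t+\lambda_t\psi(R_t),\\
d\hat Z_t&=m_tS'(\hat Z_t,\hat R_t)dW_t-h^{-1}(\hat Z_t-Z_t)dt,
\end{align*}
where $S'$ consists of the first $d-1$ rows of $S$. Continue until the time $t_{j+1}$ at which $\phi$ reaches $(j+1)\eta$, or until $\tau$ if that comes first.

The first three lines are explicit, and the last is an SDE with coefficients Lipschitz in $\hat Z$. The process $\Lambda$ is adapted and left-continuous. Both $1+\lambda$ and $m$ lie between positive constants, so $\tau$ is reached in finitely many steps. Also, $\hat R\ge0$, and $\hat R$ has the same zeros as $R$.

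\smallskip\noindent\emph{Step 2: the equation for $\hat\xi$.}
It\^o's formula and the balayage formula for $V=\psi(R)$ give
\[
d\hat R_t=(1+\lambda_t\psi'(R_t))dR_t+\tfrac12\lambda_t\psi''(R_t)1_{\{R_t>0\}}dt .
\]
All but countably many zeros $t$ of $R$ satisfy $g_t=t$. At such a zero in $(t_j,t_{j+1}]$ we have $(1+\lambda_t)\theta_t=\rho_jc_j=c_jm_t^2$. Since $\Sigma^{-1}$ is bounded, it follows that on this interval
\begin{equation}\label{eq:hat}
d\hat\xi_t=c_j1_{\{\hat R_t=0\}}e_d\,d\phi_t+S(\hat\xi_t)\big(m_tdW_t+b_td\phi_t\big),
\end{equation}
for a progressive process $b$ with
\begin{equation}\label{eq:b}
|b_t|\le Ch^{-1}\big(|\lambda_t|1_{\{0<R_t<h\}}+|\hat Z_t-Z_t|\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the two processes stay close.}
Put $\ell_t=\phi_t-t$ and
\[
\zeta=\tau\wedge\inf\big\{t:\ |\ell_t|\ge K^2\delta h^2,\ \text{or }|\hat Z_t-Z_t|\ge K^2\delta h,\ \text{or }|\Lambda_t|>\delta\big\}.
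\]
On $[0,\zeta]$ the truncation in the definition of $\rho_j$ is inactive, and
\begin{equation}\label{eq:apriori}
\begin{gathered}
|\lambda_t|\le\delta,\qquad|\rho_j-1|\le K^2\delta h,\qquad|\hat\xi_t-\xi_t|\le2K^2\delta h\le\varepsilon,\\
|m_t-1|\le\delta1_{\{0<R_t<h\}}+K^2\delta h .
\end{gathered}
\end{equation}
We show that $\zeta=\tau$ with probability tending to one. We may assume \eqref{eq:layer}. We may also assume that
\begin{equation}\label{eq:mod}
|\xi_t-\xi_s|\le\varepsilon\quad\text{whenever }s,t\le\tau\text{ and }|t-s|\le3K^2\delta h^2 .
\end{equation}
Indeed, the coefficients of \eqref{eq:half} are bounded. By the exponential martingale inequality and a union bound, \eqref{eq:mod} fails with probability at most $C\eta^{-1}e^{-cK^2}$.

\emph{The clock.} For $t\le\zeta$ in $(t_j,t_{j+1}]$ we have
\[
d\ell_t=(m_t^2-1)1_{\{R_t>0\}}dt-h^{-1}\ell_{t_j}dA_t,\qquad|\ell_t-\ell_{t_j}|\le C\delta\eta .
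\]
Thus $d\ell=-h^{-1}\ell\,dA+dF$ with $|dF|\le3\delta\,dO+C\delta^2h\,dA$, and
\[
|\ell_t|\le\int_0^te^{-(A_t-A_s)/h}|dF_s| .
\]
Split $[0,t]$ into the intervals on which $ih\le A_t-A_s<(i+1)h$, $i\ge0$. By \eqref{eq:layer}, $O$ increases by at most $CKh^2$ on each of them. Therefore
\begin{equation}\label{eq:lag}
|\ell_t|\le CK\delta h^2,\qquad t\le\zeta .
\end{equation}

\emph{The tangential part.} Let $N$ be the martingale part of $\hat Z-Z$, stopped at $\zeta$. The functions $\Sigma$ and $v$ are Lipschitz, and $R$ and $\hat R$ have the same zeros. Hence \eqref{eq:apriori} gives
\[
d\operatorname{tr}\langle N\rangle\le C\big(\delta^2dO+K^4\delta^2h^2dt\big).
\]
By \eqref{eq:layer}, the bracket increases by at most $CK\delta^2h^2$ on each interval $[ih,(i+1)h]$. After discarding a further event of probability at most $Ch^{-1}e^{-cK}$, the oscillation of $N$ on each of these intervals is at most $K\delta h$. We have $\hat Z_t-Z_t=\int_0^te^{-(t-s)/h}dN_s$. Integration by parts on each interval gives
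\begin{equation}\label{eq:tan}
|\hat Z_t-Z_t|\le CK\delta h,\qquad t\le\zeta .
\end{equation}

\emph{The release rate.} Suppose that $\zeta<\tau$, and choose $j$ with $t_j\le\zeta<t_{j+1}$. Then $|j\eta-\zeta|\le2K^2\delta h^2$. For any $s$, we have $Y_{s\wedge j\eta}=\hat\xi_{s'}$, where $s'=\phi^{-1}(s\wedge j\eta)\le\zeta$ and $|s'-s\wedge\zeta|\le3K^2\delta h^2$. By \eqref{eq:apriori} and \eqref{eq:mod},
\[
\dd\big((j\eta,Y),(\zeta,\xi)\big)\le C\varepsilon .
\]
Consequently
\[
|\Lambda_{\zeta+}|\le C(\varepsilon^\alpha+K^2\delta h)=o(\delta).
\]
This is the only place where $\alpha>2/5$ is used. Together with \eqref{eq:lag} and \eqref{eq:tan}, it shows that for small $\delta$ none of the three stopping conditions holds at $\zeta$ or immediately after it. This contradiction proves that $\zeta=\tau$ on the event that we have retained.

\smallskip\noindent\emph{Step 4: the law of $Y$.}
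Keep $Y$ up to time $\phi_\zeta$. After that time, continue it on an extension of the space as a solution of the frozen equation. By \eqref{eq:hat} and L\'evy's characterization, $Y$ solves the frozen equation in the time-changed filtration, with an additional drift $S(Y)\tilde b$. Here $\tilde b_{\phi_t}=b_t$ for $t\le\zeta$, and $\tilde b=0$ afterwards.

For fixed $\delta$ the process $\tilde b$ is bounded, so a Girsanov transformation removes it and gives $Y$ the law $\QQ_\eta$. Pinsker's inequality, \eqref{eq:b} and Lemma~\ref{lem:layer} yield
\begin{align*}
D_T^2\big(\mathrm{Law}(Y),\QQ_\eta\big)&\le E\int_0^\zeta|b_t|^2d\phi_t
\le C\big(\delta^2h^{-2}E[O_\tau]+K^4\delta^2\big)\\
&\le C\big(K^{-1}+K^4\delta^2\big)\longrightarrow0 .
\end{align*}
On the event retained in Step 3, \eqref{eq:apriori} and \eqref{eq:mod} give $|Y_s-\xi_s|\le2\varepsilon$ for $s\le\tau\wedge\phi_\tau$. The rest of $[0,\tau]$ has length at most $K^2\delta h^2$, and on it both processes have bounded coefficients. Their oscillations there tend to zero in probability.
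\end{proof}

\subsection{Existence and uniqueness}

\begin{proposition}\label{prop:ref}
Let $\beta=0$. If $\theta$ is $\dd$-continuous with values in $[\theta_-,\theta_+]\subset(0,\infty)$, then \eqref{eq:state} has a solution. If $\theta$ satisfies Assumption~\ref{as:theta} with $\alpha>2/5$, then the solution is unique.
\end{proposition}

\begin{proof}
\emph{Local coordinates.} Near $x_*\in\Gamma$, choose axes such that $\nabla r(x_*)=e_d$. The map $\Psi(x)=(x_1,\dots,x_{d-1},r(x))$ is a local $C^2$ diffeomorphism. Let $V\subset\mathbb H$ be a small closed half-ball centered at $\Psi(x_*)$, and put $v=(\partial_1r,\dots,\partial_{d-1}r)^*\circ\Psi^{-1}$ on $V$. Extend $v$, and the release rate expressed in these coordinates, by composing with the nearest-point projection onto $V$. This preserves the Lipschitz and H\"older conditions.

While $\xi=\Psi(X)$ is in $V$, It\^o's formula shows that its bracket has density $SS^*(\xi)$. Its drift is
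\[
\theta1_{\{R=0\}}e_d+\Big(1_{\{R=0\}}(\tfrac12\kappa+\theta)v,\ \tfrac121_{\{R>0\}}\Delta r\Big).
\]
The matrix $SS^*$ is uniformly invertible on $\{R>0\}$, and it equals $\operatorname{diag}(\Sigma^2,0)$ on $\{R=0\}$. The second term is therefore $SS^*q$ for a bounded progressive functional $q$.

By compactness there is $\rho>0$ such that, for each $x\in\bar\D$, the set $\{x'\in\bar\D:|x'-x|\le\rho\}$ is either disjoint from $\Gamma$ or contained in one of the sets $\Psi^{-1}(V)$. Put $\tau=T\wedge\inf\{t:|X_t-x_0|\ge\rho\}$.

\emph{Uniqueness up to $\tau$.} In the first case $X$ is a Brownian motion up to $\tau$. In the second case, remove the drift $SS^*q$ on $[0,\tau]$ by Girsanov's theorem. The density is a functional of the stopped path, as in \eqref{eq:girs}. It therefore suffices to prove uniqueness of the law of a solution of \eqref{eq:half} stopped at $\tau$. We regard $\tau$ as a functional of $\xi$. It is lower semicontinuous, being the hitting time of a closed set truncated at $T$.

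The laws $\QQ_\eta$ are tight. Fix a sequence $\delta\to0$ along which they converge to some $\QQ$. This choice does not depend on the solution. For a given solution, apply Proposition~\ref{prop:coupling} and take a limit in law $(\bar\xi,\bar Y)$ of $(\xi_{\cdot\wedge\tau},Y^\delta)$ along a subsequence. Then $\bar Y$ has law $\QQ$. The function
\[
(x,y)\mapsto1\wedge\sup_{t\le\tau(x)}|x_t-y_t|
\]
is lower semicontinuous, so $\bar Y=\bar\xi$ on $[0,\tau(\bar\xi)]$. Hence $\tau(\bar Y)=\tau(\bar\xi)$, and the stopped solution has the law of the stopped coordinate process under $\QQ$.

\emph{Global uniqueness.} Let $\tau_0=0$ and $\tau_{j+1}=T\wedge\inf\{t\ge\tau_j:|X_t-X_{\tau_j}|\ge\rho\}$. Suppose that two solutions agree on $\mathcal F_{\tau_j}$. Their regular conditional laws given $\mathcal F_{\tau_j}$ almost surely solve the equation started at $X_{\tau_j}$, with the observed past inserted in $\theta$ \cite[Sects.~6.1--6.2]{SV}. On paths from that point, this coefficient satisfies Assumption~\ref{as:theta} with the same constants. So the two solutions agree on $\mathcal F_{\tau_{j+1}}$. Every continuous path has $\tau_j=T$ for large $j$, and uniqueness follows.

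\emph{Existence.} For constant release rates, solutions exist by \cite{GV} and are unique by the above. By Lemma~\ref{lem:limit}, they depend continuously on the constant and on the initial point. Concatenating them gives a solution $\PP_k$ with release rate $\theta(\lfloor kt\rfloor/k,\omega)$. These rates converge to $\theta$ uniformly on $[0,T]\times\mathcal K$ for every compact $\mathcal K\subset\Omega$. By tightness and Lemma~\ref{lem:limit}, every limit point of $(\PP_k)$ is a solution.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:theta} hold with $\alpha>2/5$, and let Assumption~\ref{as:beta} hold. For every $x_0\in\bar\D$ and every progressive control $u$, there is a unique $\PP^{\theta,u}\in\mathcal P(\Omega)$ that solves \eqref{eq:state} with
\[
\theta_t=\theta(t,X),\qquad\beta_t=\beta\big(t,X,\PP^{\theta,u}(t),u_t\big).
\]
\end{theorem}

\begin{proof}
With Proposition~\ref{prop:ref} in hand, the fixed-point argument of \cite{AD} applies. Let $\PP^\theta$ be the unique solution with zero drift. For $\QQ\in\mathcal P(\Omega)$, let $\Phi(\QQ)$ be its image under \eqref{eq:girs} with $\beta^\QQ_t=\beta(t,X,\QQ(t),u_t)$. Since \eqref{eq:girs} is a bijection, the solutions are exactly the fixed points of $\Phi$. Pinsker's inequality gives
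\[
D_t^2\big(\Phi(\QQ),\Phi(\QQ')\big)\le E^{\Phi(\QQ)}\int_0^t|\beta_s^\QQ-\beta_s^{\QQ'}|^2ds\le C\int_0^tD_s^2(\QQ,\QQ')ds .
\]
An iterate of $\Phi$ is therefore a contraction of the complete space $(\mathcal P(\Omega),D_T)$.
\end{proof}

\begin{remark}
The choice $\theta\equiv1/(2\gamma)$ gives \cite[Thm.~1]{AD}. All the measures $\Phi(\QQ)$ are equivalent to $\PP^\theta$, so the filtration may be completed under $\PP^\theta$, as it is there.
\end{remark}

\subsection{Non-uniqueness below $2/5$}

Fix $x_0\in\Gamma$ and $p\ge1$. In this subsection constants may depend on $p$. Let $\PP^0$ and $\PP^1$ be the solutions with $\beta=0$ and the deterministic release rates
\[
\theta^0_s=1,\qquad\theta^1_s=1+(s\wedge1)^p .
\]
We will show that their typical paths are far enough apart for a H\"older functional to distinguish them.

For small dyadic $t=2^{-k}$, put
\[
\ell=t^{4p+4},\qquad\eta=t^{5p+5},\qquad\varepsilon=t^{5p/2+11/4},\qquad e=t^{p+5/4}.
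\]
Note that $\eta/\varepsilon^2=t^{-1/2}$. For a path $\omega$ starting at $x_0$ and $i\in\{0,1\}$, put $R=r(\omega)$ and
\[
\mathcal Z=\{s\le t:R_s=0\},\quad A=|\mathcal Z|,\quad L=\int_{\mathcal Z}\theta^i_sds,\quad V(y)=\big|\mathcal Z+[0,y]\big|,
\]
where $|\cdot|$ denotes Lebesgue measure. Let $c_0=\sqrt{8/\pi}$. Define $G^i_t$ as the set of paths from $x_0$ with the following properties.
\begin{itemize}
\item[(a)] Every closed interval of length $\eta$ in $[0,t]$ on which $R\le2\varepsilon$ meets $\mathcal Z$.
\item[(b)] Every point of $\mathcal Z\cap[0,t-\eta]$ lies in a closed interval of length $\eta$ in $[0,t]$ on which $R\le\varepsilon$.
\item[(c)] $A\ge t/2$.
\item[(d)] $|V(y)-A-c_0L\sqrt y|\le2e\sqrt\ell$ for $y\in\{\ell-2\eta,\ \ell,\ 2\ell,\ 2\ell+2\eta\}$.
\end{itemize}

\begin{lemma}\label{lem:typical}
For $i=0,1$, $\PP^i$-almost surely, $X\in G^i_t$ for all sufficiently small dyadic $t$.
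\end{lemma}

\begin{proof}
The claim is an almost sure statement about small times. We may therefore remove the drift $k$ in \eqref{eq:R} by an equivalent change of measure. We may also continue $R$ as a sticky Brownian motion once $X$ leaves a neighborhood of $\Gamma$. Thus we assume that
\[
dR=\theta1_{\{R=0\}}ds+1_{\{R>0\}}dW,\qquad R_0=0,\qquad1\le\theta\le2,
\]
and we set $A_s=\int_0^s1_{\{R_u=0\}}du$ and $L_s=\int_0^s\theta\,dA$. By the Borel--Cantelli lemma, it suffices to show that each property fails with probability $O(t^{1/2})$.

If (a) fails, then $0<R\le2\varepsilon$ on one of the intervals $[j\eta/2,(j+1)\eta/2]\subset[0,t]$. On that interval $W$ oscillates by at most $2\varepsilon$. This has probability at most $C(t/\eta)\exp(-c\eta/\varepsilon^2)=O(t^{1/2})$.

For (b), let $S_0=0$, let $T_j$ be the first time after $S_j$ at which $R=\varepsilon$, and let $S_{j+1}$ be the next zero. Every zero lies in some $[S_j,T_j]$. So (b) holds if $T_j-S_j>\eta$ whenever $S_j\le t$. The drift of $R$ is at most $2$ and $R\ge0$. Optional stopping therefore gives
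\[
P(T_j\le S_j+\eta\mid\mathcal F_{S_j})\le2\eta/\varepsilon\quad\text{on }\{S_j\le t\},
\]
and
\[
\varepsilon\,E\big[\#\{j:T_j\le t\}\big]\le E\sum_j\big(R_{T_j\wedge t}-R_{S_j\wedge t}\big)\le2t .
\]
Hence (b) fails with probability at most $(1+2t/\varepsilon)\,2\eta/\varepsilon=O(t^{1/2})$.

For (c) and (d), use the Dambis--Dubins--Schwarz theorem and Skorokhod's lemma. They give $R_s=\tilde R(s-A_s)$ and $L_s=\tilde L(s-A_s)$, where $\tilde R$ is a reflected Brownian motion with regulator $\tilde L$. The excursions of $R$ and $\tilde R$ have the same lengths. Indexed by $\tilde L$, these lengths $x_l$ are the jumps of the Brownian first-passage subordinator. They form a Poisson point process with intensity $(2\pi)^{-1/2}x^{-3/2}dx\,dl$.

Since $L_t\le2t$, the time $t-A_t$ is at most the value of this subordinator at $2t$. That value exceeds $t/2$ with probability $O(t^{1/2})$. This proves the bound for (c).

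The process $\Xi_y(l)=\sum_{l'\le l}(x_{l'}\wedge y)$ is a subordinator with mean $c_0l\sqrt y$ and variance at most $Cly^{3/2}$. The measure $V(y)$ equals $A_t+y$ plus the sum of $x\wedge y$ over the lengths $x$ of the excursions completed by time $t$. Hence
\[
|V(y)-A_t-\Xi_y(L_t)|\le y .
\]
For the four values in (d) we have $y\le3\ell\le e\sqrt\ell$ when $t$ is small. Doob's inequality gives
\[
P\Big(\sup_{l\le2t}|\Xi_y(l)-c_0l\sqrt y|>e\sqrt\ell\Big)\le\frac{Ct\ell^{3/2}}{e^2\ell}=Ct^{1/2}.
\]
This proves the bound for (d).
\end{proof}

\begin{lemma}\label{lem:sep}
There is $t_*\in(0,1\wedge T]$ such that, for all dyadic $t\le t_*$, all $\omega^0\in G_t^0$ and all $\omega^1\in G^1_t$,
\[
\sup_{s\le t}|r(\omega^0_s)-r(\omega^1_s)|>\varepsilon .
\]
\end{lemma}

\begin{proof}
Suppose that the supremum is at most $\varepsilon$, and use a superscript $i$ for the quantities attached to $\omega^i$. Apply (b) to $\omega^i$ and (a) to $\omega^{1-i}$. Every point of $\mathcal Z^i\cap[0,t-\eta]$ is then within $\eta$ of $\mathcal Z^{1-i}$. Hence
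\[
V^i(y)\le V^{1-i}(y+2\eta)+y+\eta .
\]
Use this with $(i,y)=(1,2\ell)$ and with $(i,y)=(0,\ell-2\eta)$, and insert (d). Since $L^i\le2t$ and both $t\eta/\sqrt\ell$ and $\ell$ are at most $e\sqrt\ell$, we obtain
\begin{align*}
A^1-A^0+c_0\sqrt{2\ell}\,(L^1-L^0)&\le Ce\sqrt\ell,\\
A^0-A^1-c_0\sqrt{\ell}\,(L^1-L^0)&\le Ce\sqrt\ell .
\end{align*}
Adding the inequalities gives $L^1-L^0\le Ce$. The second one then gives $A^0-A^1\le Ce$. As $L^0=A^0$, we conclude that $L^1-A^1\le Ct^{p+5/4}$. But (c) implies
\[
L^1-A^1=\int_{\mathcal Z^1}s^pds\ge\frac{(t/2)^{p+1}}{p+1}.
\]
These two bounds are incompatible for small $t$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<2/5$. For every bounded $C^2$ domain, every $T>0$ and every $x_0\in\Gamma$, there is a release rate with values in $[1,2]$ that satisfies Assumption~\ref{as:theta} with exponent $\alpha$, and for which \eqref{eq:state} with $\beta=0$ has at least two solutions.
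\end{theorem}

\begin{proof}
Choose $p\ge1$ so large that $\nu=5p/2+11/4$ satisfies $\alpha\nu\le p$. Let
\[
\mathcal S^i=\big\{(s,\omega):0<s\le t_*,\ \omega\in G^i_t\text{ for all dyadic }t\in[s/8,s]\big\}.
\]
Take $(s,\omega)\in\mathcal S^0$ and $(s',\omega')\in\mathcal S^1$. If $|s-s'|\ge s'/2$, their distance is at least $(s'/2)^{1/2}$. Otherwise, the dyadic $t\in(s'/4,s'/2]$ lies in both $[s/8,s]$ and $[s'/8,s']$. Since $r$ is Lipschitz on $\bar\D$, Lemma~\ref{lem:sep} then bounds the distance below by $ct^\nu$. In both cases the distance is at least $c(s')^\nu$. So there is a constant $C_1$ with
\[
(s')^p\le C_1\,\dd\big((s,\omega),(s',\omega')\big)^\alpha .
\]
Define
\[
\theta(s,\omega)=1+\min\Big\{(s\wedge1)^p,\ C_1\,\dd\big((s,\omega),\mathcal S^0\big)^\alpha\Big\}.
\]
This functional satisfies Assumption~\ref{as:theta} with exponent $\alpha$, and it equals $\theta^i_s$ on $\mathcal S^i$. The sets
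\[
F^i_s=\{\omega:\theta(s',\omega)=\theta^i_{s'}\text{ for all }s'\le s\}
\]
are closed, and $F^0_s\cap F_s^1=\emptyset$ for $s>0$. By Lemma~\ref{lem:typical}, $\PP^i(F^i_s)\to1$ as $s\to0$.

Let $\PP^i_k$ follow $\PP^i$ until $|\theta(s,X)-\theta^i_s|$ first reaches $1/k$. From then on, let it use the release rate $\theta$ frozen over successive intervals of length $1/k$, as in the proof of Proposition~\ref{prop:ref}. By Lemma~\ref{lem:limit}, a limit point $\bar\PP^i$ solves \eqref{eq:state} with release rate $\theta$. On $F^i_s$ no switch occurs before time $s$, so $\PP^i_k(F^i_s)=\PP^i(F^i_s)$. Since $F^i_s$ is closed, $\bar\PP^i(F^i_s)\ge\PP^i(F^i_s)$. For small $s$ this exceeds $1/2$ for both values of $i$. Hence $\bar\PP^0\ne\bar\PP^1$.
\end{proof}

\section{Law-dependent stickiness and mean-field type optimal control}\label{sec:control}

In this section $\Gamma$ is of class $C^3$ and the coefficients have no memory. A \emph{feedback control} is a Borel map $u:[0,T]\times\bar\D\to U$. We write $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$.

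\begin{assumption}\label{as:markov}
The functions $\beta$ and $\theta\ge0$ are bounded and Borel on $[0,T]\times\bar\D\times\mathcal P(\bar\D)\times U$. They are Lipschitz in the measure for total variation, uniformly in the other variables.
\end{assumption}

Put $b=\sigma\beta-\theta1_\Gamma n$. We use the classical perturbation argument for bounded drifts. The point is to perturb the process with $\theta=0$, which never leaves the wall. The release term then acts as a bounded drift.

\subsection{Existence and uniqueness}

For $\varphi\in C(\bar\D)$, solve $\partial_tw=\frac12\Delta_\Gamma w$ on $\Gamma$ with initial value $\varphi|_\Gamma$. Then solve $\partial_tw=\frac12\Delta w$ in $\D$, with these boundary values and initial value $\varphi$. Write $\sP_t\varphi=w(t,\cdot)$.

The maximum principle gives $|w|\le\|\varphi\|_\infty$. Apply the interior Schauder estimates on $\Gamma$, and then the interior and boundary Schauder estimates in $\D$, on cylinders of radius comparable to $\sqrt t$ \cite[Ch.~IV, Sect.~10]{LSU}. They show that $w$ is $C^{1,2}$ on $(0,T]\times\bar\D$ and that
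\begin{equation}\label{eq:grad}
\|\nabla\sP_t\varphi\|_\infty\le Ct^{-1/2}\|\varphi\|_\infty .
\end{equation}

Let $\mu_t$ be the marginals of any solution of \eqref{eq:state} whose coefficients are bounded Borel functions of $(t,x)$. It\^o's formula for $\sP_{t-s}\varphi(X_s)$, together with \eqref{eq:grad}, gives
\begin{equation}\label{eq:duh}
\langle\mu_t,\varphi\rangle=\sP_t\varphi(x_0)+\int_0^t\langle\mu_s,b_s\cdot\nabla\sP_{t-s}\varphi\rangle ds .
\end{equation}
By the Riesz representation theorem, $\sP_t$ and $\nabla\sP_t$ are given by kernels. Thus \eqref{eq:grad} and \eqref{eq:duh} extend to bounded Borel $\varphi$.

Let $\mu$ and $\mu'$ be bounded flows of signed measures that satisfy \eqref{eq:duh} with $b$ and $b'$, respectively. Subtract the two equations and use \eqref{eq:grad} and the singular Gronwall lemma \cite[Lemma~7.1.1]{He}. This gives
\begin{equation}\label{eq:stab}
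\|\mu_t-\mu'_t\|\le C\int_0^t(t-s)^{-1/2}\big\langle|\mu_s|,|b_s-b'_s|\big\rangle ds .
\end{equation}

\begin{theorem}\label{thm:markov}
Let $\Gamma$ be $C^3$ and let Assumption~\ref{as:markov} hold. For every $x_0\in\bar\D$ and every feedback control $u$, there is a unique $\PP^u\in\mathcal P(\Omega)$ that solves \eqref{eq:state} with
\[
(\beta_t,\theta_t)=(\beta,\theta)\big(t,X_t,\PP^u(t),u(t,X_t)\big).
\]
\end{theorem}

\begin{proof}
First let the coefficients depend on $(t,x)$ only. By \eqref{eq:stab}, the marginals are unique for every initial time and point. This implies uniqueness in law \cite[Sect.~6.2]{SV}.

For existence we may take $\beta=0$, by \eqref{eq:girs}. Picard iteration and \eqref{eq:grad} give a bounded flow $\mu$ of signed measures that solves \eqref{eq:duh}. Choose uniformly bounded, continuous, strictly positive functions $\theta^k$ converging to $\theta$ in $L^1(|\mu_t|(dx)dt)$. Proposition~\ref{prop:ref} provides corresponding solutions $\PP_k$. Integrating \eqref{eq:stab} in time gives $\int_0^T\|\PP_k(t)-\mu_t\|dt\to0$. Hence a limit point $\PP$ of $(\PP_k)$ has marginals $\mu_t$ for almost every $t$. Lemma~\ref{lem:limit}, with $\tilde\theta=\theta^j$ and $j$ large, shows that $\PP$ is a solution.

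In the general case, insert a weakly continuous flow of probability measures into the coefficients, and map it to the marginals of the resulting solution. These flows form a complete space for the distance $\sup_te^{-\lambda t}\|\mu_t-\mu_t'\|$. By \eqref{eq:stab}, the map has Lipschitz constant at most $C\lambda^{-1/2}$, so it is a contraction for large $\lambda$. Its fixed point determines $\PP^u$.
\end{proof}

\subsection{Necessary optimality conditions}

\begin{assumption}\label{as:smp}
The law $\mu$ enters $\beta$ and $\theta\ge0$ only through $y=\langle\mu,\chi\rangle$, where $\chi$ is a bounded Borel function with values in a Euclidean space. The functions $(\beta,\theta,f)(t,x,y,v)$ and $g(x,y)$ are bounded and Borel. They are $C^2$ in $y$, with bounded first and second derivatives.
\end{assumption}

With $y^u_t=\langle\PP^u(t),\chi\rangle$, the cost of a feedback control is
\[
J(u)=E^{\PP^u}\Big[\int_0^Tf\big(t,X_t,y^u_t,u(t,X_t)\big)dt+g(X_T,y^u_T)\Big].
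\]
The Hamiltonian is $\mathcal H(t,x,y,v,q)=b(t,x,y,v)\cdot q+f(t,x,y,v)$.

Fix a feedback control $\hat u$, with marginals $\mu_t$ and moments $y_t$. Let $\hat{\mathcal H}_t(x)$ and $\nabla_y\hat{\mathcal H}_t(x)$ denote $\mathcal H$ and $\nabla_y\mathcal H$ evaluated at $(t,x,y_t,\hat u(t,x),q_t(x))$. Put
\[
F_t=\hat{\mathcal H}_t+\langle\mu_t,\nabla_y\hat{\mathcal H}_t\rangle\cdot\chi,\qquad
G=g(\cdot,y_T)+\langle\mu_T,\nabla_yg(\cdot,y_T)\rangle\cdot\chi .
\]
The adjoint equation is
\begin{equation}\label{eq:adj}
q_t=\nabla\sP_{T-t}G+\int_t^T\nabla\sP_{s-t}F_s\,ds .
\end{equation}
The function $F_s$ is affine in $q_s$, with bounded coefficients. By \eqref{eq:grad}, the right side of \eqref{eq:adj} is a contraction for the norm $\sup_t(T-t)^{1/2}e^{-\lambda(T-t)}\|q_t\|_\infty$ when $\lambda$ is large. So \eqref{eq:adj} has a unique Borel solution with $\|q_t\|_\infty\le C(T-t)^{-1/2}$.

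\begin{theorem}\label{thm:smp}
Let $\Gamma$ be $C^3$ and let Assumption~\ref{as:smp} hold. If $\hat u$ minimizes $J$ among feedback controls, then for every $v\in U$,
\[
\hat{\mathcal H}_t(x)\le\mathcal H\big(t,x,y_t,v,q_t(x)\big)\qquad\text{for }\mu_t(dx)dt\text{-almost every }(t,x).
\]
\end{theorem}

\begin{proof}
Let $u$ be any feedback control, with marginals $\mu'$, moments $y'$ and drift $b'$. Apply \eqref{eq:duh} to $G$ and to each $F_t$, and use Fubini's theorem and \eqref{eq:adj}. We get
\[
\langle\mu'_T,G\rangle+\int_0^T\langle\mu_t',F_t-b'_t\cdot q_t\rangle dt=\sP_TG(x_0)+\int_0^T\sP_tF_t(x_0)dt .
\]
The right side does not depend on $u$. Subtracting the left side from $J(u)$, and doing the same for $\hat u$, gives
\begin{align*}
J(u)-J(\hat u)={}&\int_0^T\Big[\big\langle\mu'_t,\mathcal H(t,\cdot,y'_t,u(t,\cdot),q_t)-\hat{\mathcal H}_t\big\rangle-\langle\mu_t,\nabla_y\hat{\mathcal H}_t\rangle\cdot(y'_t-y_t)\Big]dt\\
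&+\langle\mu'_T,g(\cdot,y'_T)-g(\cdot,y_T)\rangle-\langle\mu_T,\nabla_yg(\cdot,y_T)\rangle\cdot(y'_T-y_T).
\end{align*}

Fix a feedback control $\tilde u$ and $s<T$. Let $u=\tilde u$ on $[s,s+\eta]$ and $u=\hat u$ at other times. Put $e_t=\|\mu'_t-\mu_t\|$, so that $|y'_t-y_t|\le Ce_t$. Then $e_t=0$ for $t\le s$. For $t>s$, \eqref{eq:stab} and the singular Gronwall lemma give
\[
e_t\le C\int_s^{t\wedge(s+\eta)}(t-t')^{-1/2}dt'\le C\eta^{3/4}(t-s)^{-1/4}.
\]
By Taylor's formula, the terminal terms are $O(e_T^2)$, and the integrand is $O((T-t)^{-1/2}e_t^2)$ outside $[s,s+\eta]$. On $[s,s+\eta]$, replacing $(\mu',y')$ by $(\mu,y)$ changes the integrand by $O(e_t)$. Therefore, as $\eta\to0$,
\[
0\le J(u)-J(\hat u)=\int_s^{s+\eta}\big\langle\mu_t,\mathcal H(t,\cdot,y_t,\tilde u(t,\cdot),q_t)-\hat{\mathcal H}_t\big\rangle dt+O(\eta^{3/2}).
\]
By Lebesgue's differentiation theorem, the last integrand is nonnegative for almost every $t$. Finally, take $\tilde u=v$ on the set where the claimed inequality fails, and $\tilde u=\hat u$ elsewhere.
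\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A pedestrian with memory}

Let $k$ be a Lipschitz function on $\bar\D$ that measures discomfort, and let $t_0>0$ be a reaction time. Consider
\[
\theta(t,X)=\Theta\Big(X_t,\ X_{(t-t_0)_+},\ \max_{s\le t}r(X_s),\ \int_0^tk(X_s)ds\Big).
\]
If $\Theta$ lies between positive constants and is H\"older continuous of order $\alpha>2/5$, then Theorem~\ref{thm:main} applies, provided that the delayed argument is dropped or is replaced by the moving average $t_0^{-1}\int_{t-t_0}^tX_{s\vee0}\,ds$. Each argument is then Lipschitz for $\dd$. A pure delay is not covered, since it is not H\"older continuous in time uniformly over all continuous paths.

\subsection{Leaving a congested wall}

Let $\Gamma$ be $C^3$ and let $\chi=1_\Gamma$, so that $y$ is the fraction of the crowd at the walls. Let $U=U_1\times[\theta_-,\theta_+]$, where $U_1\subset\R^d$ is compact and $0\le\theta_-<\theta_+$. Take $\beta=v_1$, $\theta=v_2$, and
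\[
f=\tfrac12|v_1|^2+1_\Gamma(x)\big(c_1v_2+C_0(y)\big).
\]
Here $c_1$ prices the effort of leaving the wall, and $C_0$ is a congestion cost. Assume that $C_0$ and $g$ have the regularity required by Assumption~\ref{as:smp}. The coefficient of $v_2$ in $\mathcal H$ is $1_\Gamma(c_1-n\cdot q)$. By Theorem~\ref{thm:smp}, an optimal feedback satisfies, $\mu_t(dx)dt$-almost everywhere on $\Gamma$,
\[
\hat\theta=\theta_+\ \text{ where }n\cdot q_t>c_1,\qquad\hat\theta=\theta_-\ \text{ where }n\cdot q_t<c_1 .
\]
Switching rules of this kind are discontinuous in general, which is the reason for allowing measurable release rates in Theorem~\ref{thm:markov}.

\section{Conclusion and discussion}

The stickiness in the model of \cite{AD} can be placed under the pedestrian's control. For release rates that depend on the past and lie between positive constants, the H\"older threshold for weak uniqueness is $2/5$ in every bounded $C^2$ domain. For bounded release rates without memory in $C^3$ domains, measurability in time and position suffices, and Lipschitz dependence on the law is allowed.

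Our estimates lose powers of a logarithm and do not decide the case $\alpha=2/5$. We have not treated a law-dependent release rate in combination with path-dependent coefficients. The existence of optimal controls and the particle approximation with controlled stickiness are also left open.

\end{document}
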